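# A Sharp Size Exponent for Common-Neighbor Pruning in Random Graphs of Density $n^{-1/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aksoylar, Qian and Saligrama search for small communities by deleting edges whose endpoints have few common neighbors. We study how far this idea can be taken in a block model where a typical pair of nodes has $c$ common neighbors on average, and a pair inside a hidden community of $n^\beta$ nodes has $a$ more. Here $a$ and $c$ are fixed and $\beta<1/2$, which is below the spectral threshold. We allow any rule that scores an edge from the surrounding triangles in $o(\log n/\log\log n)$ rounds, and identify a critical exponent $\beta^*(a,c)$. If $\beta>\beta^*$, a rule with $\log^*n+O(1)$ rounds recovers the community exactly, and this number of rounds is optimal up to an additive constant for pruning that retains polynomial degree. If $\beta<\beta^*$, no such score and no subsequent choice of node degrees gives the community a small normalized cut while its average degree remains polynomial. Thresholding the score at polynomial degree creates no informative outlying eigenvector either. The exponent $\beta^*$ is below $1/2$ exactly when $a^2/c>1/(2e)$.

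## I. Introduction

We study community detection in an unweighted network in which one community is far smaller than the rest. Spectral clustering tends to miss such a community. Aksoylar, Qian and Saligrama [1] address this by modifying the graph first. In their rank modulated degree (RMD) construction, each node receives a rank, the rank determines how many edges the node keeps, and the edges with the fewest common neighbors are discarded.

The limit cut analysis in [1] concerns similarity networks, and the common-neighbor rule is supported there by experiments. This leaves three questions. Can the rule be improved by another rank or modulation formula? Does it help to repeat it? How small a community can the best version separate?

We work at the density where common-neighbor counts are of constant order, as they are in the synthetic example of [1]. At this density the spectral threshold corresponds to a community of order $\sqrt n$ nodes.

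**Our contributions:** Let the community have $n^\beta$ nodes with $\beta<1/2$. We consider all scores computed from the triangles within distance $o(\log n/\log\log n)$ of an edge, and prove the following.

1. Above an exponent $\beta^*(a,c)$, iterated pruning recovers the community exactly in $O(n^2)$ operations.
2. Below $\beta^*$, every score fails to produce a small normalized cut at polynomial degree. This holds even if an oracle that knows the community then chooses the node degrees, so no change of rank function can help. For pruning by a threshold we also rule out informative outlying eigenvectors.
3. The same failures occur for every $\beta<1/2$ if at most $\log^*n-C$ rounds are used. This includes the single round of [1]. Our algorithm uses $\log^*n+O(1)$ rounds.
4. We have $\beta^*<1/2$ if and only if $a^2/c>1/(2e)$. When this ratio is fixed above $1/(2e)$ and $a$ is large, $\beta^*=0$. Communities of every polynomial size below $\sqrt n$ are then recovered, although they supply only a small share of the common neighbors of their own edges.

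The lower bounds concern pruning, and we make no claim about all efficient algorithms.

**Related work:** Common-neighbor filters include trusses [2] and local sparsification [3]. Gösgens and Dreveton [4] prove recovery guarantees for the filter that keeps edges lying in two triangles. In our model that filter retains a constant fraction of the edges leaving the community. In dense graphs, Kunisky and Mao [5] use signed counts of subgraphs of treewidth two to improve the constant in front of $\sqrt n$ for planted cliques.

Subgraph counts can reach communities smaller than $\sqrt n$ when their log-density exceeds that of the background [6]. This condition is tight at the level of exponents for low-degree tests [7], and related thresholds for many communities appear in [8], [9]. In our model both log-densities equal $1/2$, so these comparisons do not decide the problem. The constants $a$ and $c$ turn out to determine a polynomial exponent.

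The closest methods are those of Deshpande and Montanari [10], Montanari [11], and Hajek, Wu and Xu [12], who pass messages between nodes and obtain a threshold $1/e$. Our likelihood recursion and its second moment are the edge analogues of theirs, and the iteration count $\log^*n$ already appears in [12]. Their signal-to-noise ratio tends to zero in our model. The random trees we use are the Poisson 2-trees of random topology [13]. What is new is the analysis of polynomially rare edges, which identifies the smallest separable community with a critical moment of the likelihood ratio.

Sec. II defines the rules and the exponent, and Sec. III gives the algorithm. Sec. IV states the results, Sec. V gives examples and Sec. VI concludes. The proofs are in the appendix.

## II. Common-Neighbor Pruning

### A. Model and rules

Fix $a,c>0$ and $\beta\in(0,1/2)$. Let $S$ be a uniformly random set of $k=\lfloor n^\beta\rfloor$ of the $n$ nodes. Given $S$, the edges of $G$ are independent, with probability $p$ inside $S$ and $q$ elsewhere, where
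$$p=\sqrt{a/k},\qquad q=\sqrt{c/n}. \tag{1}$$
An edge is *internal*, *cut* or *background* if it has two, one or no endpoints in $S$. A node of $S$ has order $\sqrt k$ internal edges. This is negligible against $n^{1/4}$, the scale of both the degree fluctuations and the spectral noise.

Say that two edges are at distance one if they lie in a common triangle, and extend this to a shortest-path distance on edges. Give each edge an independent uniform mark in $[0,1]$, to allow randomization. The *depth-$T$ view* of an oriented edge $(u,v)$ is the marked subgraph formed by the edges within distance $T$ of it, rooted at $(u,v)$, with node names erased.

A *depth-$T$ score* is any measurable real function of the view. It may depend on $n,a,c,\beta$. This covers every procedure in which, for $T$ rounds, each edge updates its state from the states of the edges sharing a triangle with it. We use a score in two ways.

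- **Degree modulation.** Each node lists its edges by decreasing score, breaking ties by the marks, and selects a prefix of its list. The prefix lengths may depend on the whole graph and on $S$. An edge is kept if either endpoint selects it.
- **Threshold pruning.** An edge is kept if its view lies in a given set $\mathcal B$ that is invariant under reversing the root.

In RMD the score is the common-neighbor count, which has depth one, and the ranks determine the prefix lengths.

### B. The critical exponent

A *triangle tree* is grown from a root edge by repeatedly attaching a triangle with a new apex to an existing edge. The two new sides are the *children* of that triangle, and each is the root of its own subtree.

We need two laws on such trees. Under $\mathbb P_0$ the root carries $\mathrm{Poi}(c)$ triangles, whose children carry independent $\mathbb P_0$-trees. Under $\mathbb P_1$ it carries in addition $\mathrm{Poi}(a)$ triangles, whose children carry independent $\mathbb P_1$-trees. Under both laws the marks are independent and uniform.

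By the likelihood ratio formula for Poisson processes, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ on the first $t$ levels satisfies
$$L_0=1,\qquad L_{t+1}=e^{-a}\prod_i\Big(1+\frac ac\,L_{t,i}L'_{t,i}\Big). \tag{2}$$
The product is over the triangles on the root, and $L_{t,i},L'_{t,i}$ are evaluated on their children. Define
$$\theta^*=\sup\Big\{\theta\ge1:\ \sup_t\mathbb E_0L_t^\theta<\infty\Big\},\qquad \beta^*(a,c)=1-\frac1{\theta^*}. \tag{3}$$

**Remark II.1.** For a set $\mathcal B$ of depth-$T$ views, Hölder's inequality gives
$$\mathbb P_1(\mathcal B)\le\|L_T\|_\theta\,\mathbb P_0(\mathcal B)^{1-1/\theta}, \tag{4}$$
with the norm taken under $\mathbb P_0$. A node of $S$ has order $\sqrt n$ cut edges, so keeping only a few requires $\mathbb P_0(\mathcal B)\approx n^{-1/2}$. Then (4) suggests that at most about $n^{(\beta-\beta^*)/2}$ of its internal edges survive. We will show that this is the correct count when $\beta>\beta^*$.

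## III. Our Algorithm

The algorithm uses $a$, $c$ and three constants $t_0,\tau,\delta$ that do not depend on $n$.

> **Main Algorithm: Iterated Common-Neighbor Pruning**
>
> 1. Compute weighted common-neighbor counts for $t_0$ rounds.
> 2. Prune repeatedly, with rapidly increasing thresholds.
> 3. Return the nodes of large remaining degree.

**(1) Weighted counts:** For each edge $e$ and triangle $\Delta$ containing it, put $L^0_{e\to\Delta}=1$ and iterate
$$L^{t+1}_{e\to\Delta}=\exp(-a)\prod_{\Delta'=\{e,f,g\}\ne\Delta}\Big(1+\frac ac\,L^t_{f\to\Delta'}L^t_{g\to\Delta'}\Big).$$
The first iterate is an increasing function of the count used in [1].

**(2) Pruning:** Let $x_0=-\log\mathbb P_0(L_{t_0}\ge\tau)$. Starting from $\frac12\log n$, apply $h(x)=(\log x)^6$ for as long as the result is at least $x_0^3$. List the numbers obtained as $x_1<\dots<x_R=\frac12\log n$, and set
$$j_s=1+\Big\lceil\frac{x_{s+1}}{2x_s-\log c}\Big\rceil,\qquad 0\le s<R.$$
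Let $F_1$ contain the edges $e$ lying in at least $j_0$ triangles $\Delta=\{e,f,g\}$ with $L^{t_0}_{f\to\Delta}\ge\tau$ and $L^{t_0}_{g\to\Delta}\ge\tau$. For $1\le s<R$, let $F_{s+1}$ contain the edges of $G$ whose endpoints have at least $j_s$ common neighbors in $F_s$.

**(3) Output:** Return the nodes of degree greater than $n^\delta$ in $F_R$.

**Remarks:**

1. The set $F_R$ is a threshold pruning of depth $t_0+R$. It is also a degree modulation, with its own indicator as the score.
2. With high probability all degrees are $O(\sqrt n)$ and all common-neighbor counts are at most $\log n$. Listing the triangles then takes $O(n^2)$ operations, and each round takes $O(n^{3/2}\log^2n)$.
3. The schedule is designed for the asymptotic proof and is not tuned for practical sizes.

## IV. Analysis of Pruning

Throughout, $G$ follows model (1), $n\to\infty$ and $T=o(\log n/\log\log n)$. We write $\log^*n$ for the number of logarithms needed to bring $n$ to at most $1$. We begin with the guarantee for the algorithm.

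**Theorem IV.1.** *Let $\beta^*<\beta<1/2$ and $0<\delta<(\beta-\beta^*)/4$. There are constants $t_0,\tau$ for which the algorithm has depth at most $\log^*n+O(1)$ and the following holds with high probability. Every node of $S$ has at least $n^{(\beta-\beta^*)/2-\delta}$ internal edges in $F_R$, and every node has at most $n^\delta$ other edges in $F_R$. In particular, the output is exactly $S$.*

In $F_R$ we therefore have $\mathrm{Cut}(S,\bar S)/\mathrm{vol}(S)\to0$, where $\mathrm{vol}(S)$ is the sum of the degrees in $S$. The proof has two parts:

1. Divergence of a moment in (3) yields a test of bounded depth with nearly the optimal exponent.
2. Pruning amplifies this test to polynomially small probabilities, with almost no loss in the exponent.

For the lower bounds, let $C=2+\log^*(2+4a^2/c)$ and put
$$\gamma=\begin{cases}1/2&\text{if }T\le\log^*n-C\text{ for all large }n,\\ \min\{\beta^*,1/2\}&\text{otherwise.}\end{cases}$$
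Thus $\beta<\gamma$ whenever the community is below the critical size or the rule has too few rounds.

**Theorem IV.2.** *Fix a sequence of depth-$T$ scores and $\delta>0$. With high probability, for every $u\in S$ and every prefix of its list, the number of internal edges in the prefix is at most*
$$n^\delta\Big(1+n^{(\beta-\gamma)/2}(1+r)^\gamma\Big), \tag{5}$$
*where $r$ is the number of cut edges in the prefix.*

*If $\beta<\gamma$ and $\delta_0>0$, then with high probability every degree modulation with $\mathrm{vol}(S)\ge kn^{\delta_0}$ satisfies $\mathrm{Cut}(S,\bar S)=(1-o(1))\,\mathrm{vol}(S)$.*

Below the threshold, almost every retained edge at $S$ leaves $S$. Above it, (5) shows that Theorem IV.1 retains the largest possible power of $n$ among rules that leave so few cut edges.

An eigenvector can detect a community whose cut is large, so we treat the spectral step separately. For a pruned graph, let $A$ be the adjacency matrix and $D$ the diagonal degree matrix.

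**Theorem IV.3.** *Let $\beta<\gamma$. Consider a threshold pruning $\mathcal B$ of depth $T$ with $d:=nq\,\mathbb P_0(\mathcal B)\ge n^{\delta_0}$, where $\delta_0>0$. There are $\delta>0$ and a marked graph $G_0\sim G(n,q)$, independent of $S$, such that with high probability the prunings of $G$ and $G_0$ differ in at most $n^{-2\delta}\sqrt d$ edges at every node.*

*Let $M$ be one of $A$, $A-D$ and $d\,D^{-1/2}AD^{-1/2}$ for the pruning of $G$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For a deterministic $m=o(n)$, let $\Pi$ project onto the eigenvectors with eigenvalue at least $\lambda_{m+1}+n^{-\delta}\sqrt d$. Then $\|\Pi\mathbf 1_S\|^2/k\to0$ in probability.*

Here $d$ is asymptotically the degree of the pruned graph. Taking $T=0$ and keeping every edge gives the conclusion for the original graph. It remains to locate $\beta^*$.

**Theorem IV.4.**

*(a) $\beta^*<1/2$ if and only if $a^2/c>1/(2e)$.*

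*(b) If $2ec<1$, then*
$$\min\Big\{\frac12,\ \frac{\log(2ea)}{\log(2ec)}\Big\}\le\beta^*\le\frac{\log(2ea)-2a}{\log(2ec)}.$$

*(c) $\beta^*=0$ if $a>\max\{c,1/2\}$. For every $\nu>1/(2e)$, we also have $\beta^*(a,a^2/\nu)=0$ for all sufficiently large $a$.*

**Imbalanced communities and pruning:** The parabola $c=2ea^2$ divides the parameter plane. If $c\ge2ea^2$, the lower bounds apply to every $\beta<1/2$. If $c<2ea^2$, repeated pruning improves on the spectral threshold by a power of $n$, while a bounded number of rounds remains subject to the lower bounds.

## V. Examples

The following values come from Theorem IV.4.

| $a$ | $c$ | $\beta^*$ |
|---|---|---|
| $1$ | $0.45$ | $0$ |
| $0.05$ | $0.001$ | between $0.249$ and $0.269$ |
| $0.02$ | $0.001$ | between $0.425$ and $0.434$ |
| $1$ | $5$ | less than $1/2$ |
| $1$ | $6$ | at least $1/2$ |

The first row uses the constants of the synthetic example in [1], where $n=500$, $k=25$, $p=0.2$ and $q=0.03$. That example has a slightly denser large block, and its community has about $\sqrt n$ nodes. In model (1), the same constants allow exact recovery for every $\beta\in(0,1/2)$.

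## VI. Conclusion

At edge density of order $n^{-1/2}$, a critical moment of one likelihood ratio determines the smallest community that common-neighbor pruning can separate at polynomial degree. Reaching it takes $\log^*n$ rounds, up to an additive constant. No choice of node degrees after scoring can compensate for a smaller community or for substantially fewer rounds.

We have not treated $\beta=\beta^*$, pruning to degree $n^{o(1)}$, or rules that feed node statistics back into later rounds. The eigenvector statement covers threshold pruning, while for rank-dependent degrees we prove the cut statement only. We know no closed form for $\beta^*$ in general.

## VII. Appendix: Proofs of Theorems

We condition on $S$ unless stated otherwise. The letter $K$ denotes a quantity of size $n^{o(1)}$ that may change from line to line and does not depend on the rule or the node. For instance, $(2\log n+3)^T\le K$. Put
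$$\nu=a^2/c,\qquad z=a/c,\qquad \zeta=\sqrt{k/n}.$$
Since $k\le\sqrt n$, we have $\zeta\le k^{-1/2}$ and $\zeta^2\le n^{-1/2}$.

Obtain $G_0$ from $G$ by retaining each internal edge independently with probability $q/p$, together with all other edges. Retained edges keep their marks. Then $G_0\sim G(n,q)$ is independent of $S$. Lemmas VII.1 and VII.2, proved at the end, transfer calculations from trees to $G$.

Let $L,L'$ be independent copies of $L_t$ under $\mathbb P_0$. By (2) and $\mathbb E_0L_t=1$, for $\theta>0$,
$$\log\mathbb E_0L_{t+1}^\theta=c\,\mathbb E\big[(1+zLL')^\theta-1-\theta zLL'\big]. \tag{6}$$
By induction, all these moments are finite. In particular, $\chi_t=\mathbb E_0L_t^2$ satisfies
$$\chi_0=1,\qquad\chi_{t+1}=\exp(\nu\chi_t^2). \tag{7}$$
With $b=2+4\nu$ we have $2\nu+\log b\le b$, so $b\chi_{t+1}^2\le\exp(b\chi_t^2)$. Hence $\chi_t\le\log n$ for $t\le\log^*n-C$.

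Together with (3), this shows that in both cases of the definition of $\gamma$ we can fix $\theta\in[1,2]$, with $\gamma'=1-1/\theta\le\gamma$ as close to $\gamma$ as we wish, such that
$$\|L_t\|_\theta\le\log n\quad\text{for all }t\le T\text{ and all large }n. \tag{8}$$

**Proof of Theorem IV.1:**

*Step 1: the initial test.* Put $\gamma_0=\beta^*+\delta/2$. We claim that for every $x>0$ there are $t_0,\tau$ with
$$0<\mathbb P_0(L_{t_0}\ge\tau)\le e^{-x},\qquad \mathbb P_1(L_{t_0}\ge\tau)\ge\mathbb P_0(L_{t_0}\ge\tau)^{\gamma_0}.$$
Suppose not. For $\tau\ge e^x$, Markov's inequality gives $\mathbb P_0(L_t\ge\tau)\le e^{-x}$, and therefore
$$\tau\,\mathbb P_0(L_t\ge\tau)\le\mathbb P_1(L_t\ge\tau)\le\mathbb P_0(L_t\ge\tau)^{\gamma_0}.$$
So $\mathbb P_0(L_t\ge\tau)\le\tau^{-1/(1-\gamma_0)}$ uniformly in $t$. All moments of order below $1/(1-\gamma_0)$ are then bounded, which contradicts $\gamma_0>\beta^*$. We may thus take $x_0$ to be as large a constant as we need.

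*Step 2: amplification.* For large $x_0$, the schedule satisfies $x_s^3\le x_{s+1}\le e^{\sqrt{x_s}}$ for $0\le s<R$. At $s=0$ the upper bound follows from $h(x_1)<x_0^3$. Consequently
$$j_s\le\frac{x_{s+1}}{2x_s}\big(1+O(1/x_s)\big),\qquad\log j_s\le\sqrt{x_s}.$$
We have $h((7y)^6)\le(7\log y)^6$ when $\log y\ge12$. Comparing with the iterated logarithms of $n$ gives $R\le\log^*n+O(1)$.

Define sets of trees by $\mathcal A_0=\mathcal C_0=\{L_{t_0}\ge\tau\}$ and the following recursion. A tree is in $\mathcal A_{s+1}$ if at least $j_s$ triangles on its root have both children in $\mathcal A_s$. It is in $\mathcal C_{s+1}$ if at least $j_s-1$ have both children in $\mathcal C_s$.

Since $\Pr(\mathrm{Poi}(\mu)\ge j)\le\mu^j$, induction gives
$$\mathbb P_0(\mathcal C_{s+1})\le(ce^{-2x_s})^{j_s-1}\le e^{-x_{s+1}}.$$
For $\mu\le a$ we also have $\Pr(\mathrm{Poi}(\mu)\ge j)\ge e^{-a}(\mu/j)^j$. If $\mathbb P_1(\mathcal A_s)\ge e^{-\gamma_sx_s}$ with $\gamma_s\le1$, it follows that
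$$-\log\mathbb P_1(\mathcal A_{s+1})\le a+j_s\big(2\gamma_sx_s+\sqrt{x_s}+|\log a|\big)\le\big(\gamma_s+O(x_s^{-1/2})\big)x_{s+1}.$$
The implied constants depend only on $a,c$, and $\sum_sx_s^{-1/2}\le2x_0^{-1/2}$. For large $x_0$ we conclude that
$$\mathbb P_0(\mathcal C_R)\le n^{-1/2},\qquad\mathbb P_1(\mathcal A_R)\ge n^{-(\beta^*+\delta)/2}. \tag{9}$$

*Step 3: transfer to $G$.* Run the algorithm on a finite triangle tree, and let $H_f$ be the subtree of an edge $f$. This edge lies in at most one triangle outside $H_f$, and its message to that triangle is $L_{t_0}(H_f)$. Induction on $s\ge1$ therefore gives
$$H_f\in\mathcal A_s\ \Longrightarrow\ f\in F_s\ \Longrightarrow\ H_f\in\mathcal C_s.$$
The root has no outside triangle. If it is kept, it carries $j_{R-1}$ triangles with both children in $\mathcal C_{R-1}$. The tree then stays in $\mathcal C_R$ after any one triangle and its descendants are deleted.

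Apply Lemma VII.1(a)–(c) with (9). The expected number of internal edges kept at a node of $S$ is at least $\frac12\sqrt a\,n^{(\beta-\beta^*-\delta)/2}$. The expected number of other edges kept at any node is at most $K$. Lemma VII.2 and a union bound over nodes give the stated degrees. Since $(\beta-\beta^*)/2-\delta>\delta$, the output is $S$. ∎

**Proof of Theorem IV.2:**

Assume $\delta<1$, and choose $\gamma'\ge\gamma-\delta/4$ satisfying (8). Order views by score and then by the mark of the root. This order has no atoms under $\mathbb P_0$.

Let $\rho$ range over the powers of two in $[n^{\delta/4},n^2]$. If $\rho<\sqrt n$, let $\mathcal B_\rho$ be an upper set in this order with $\mathbb P_0(\mathcal B_\rho)=\rho/\sqrt n$. Otherwise let it contain all views. The edges at $u$ with views in $\mathcal B_\rho$ form a prefix $I_\rho(u)$ of its list.

Let $u\in S$. By Lemma VII.1(c), the expected number of cut edges in $I_\rho(u)$ is at least $\sqrt c\,\rho/3$ when $\rho<\sqrt n$. By Lemma VII.1(a), (4) and (8), the expected number of internal edges is at most $K(1+\sqrt k(\rho/\sqrt n)^{\gamma'})$. Lemma VII.2 now shows that with high probability, for all $u\in S$ and all $\rho$:

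- if $\rho<\sqrt n$, then $I_\rho(u)$ has at least $\sqrt c\,\rho/4$ cut edges;
- $I_\rho(u)$ has at most $n^{\delta/4}\big(1+\sqrt k(\rho/\sqrt n)^{\gamma'}\big)$ internal edges.

Given a prefix with $r$ cut edges, choose $\rho$ with $n^{\delta/4}(1+r)\le\rho<2n^{\delta/4}(1+r)$. Then $I_\rho(u)$ is the whole list or has more than $r$ cut edges. In either case it contains the given prefix. The second bound yields (5).

Now let $\beta<\gamma$. Every retained internal edge is selected by a node of $S$, and the numbers $r$ sum to at most $\mathrm{vol}(S)$. By (5), the number of retained internal edges is at most
$$2kn^\delta+n^{\delta-(\gamma-\beta)/2}\,\mathrm{vol}(S).$$
This is $o(\mathrm{vol}(S))$ for $\delta<\min\{\delta_0,(\gamma-\beta)/2\}$. ∎

**Proof of Theorem IV.3:**

Choose $\gamma'>\beta$ satisfying (8). Let $Z_u$ count the edges at $u$ that belong to exactly one of the two pruned graphs. The view in $G$ of any such edge contains an internal edge.

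If $u\notin S$, it has $kq=o(1)$ cut edges on average, and Lemma VII.1(b) gives $\mathbb EZ_u\le K$. If $u\in S$, it has $o(1)$ internal edges in $G_0$ on average. Applying Lemma VII.1(a) and (4) to its internal edges in $G$, and Lemma VII.1(d) to its cut edges, gives
$$\mathbb EZ_u\le K\big(1+\sqrt k\,\mathbb P_0(\mathcal B)^{\gamma'}\big)\le K\big(1+n^{(\beta-\gamma')/2}\sqrt d\big).$$
Since $d\ge n^{\delta_0}$, Lemma VII.2 gives $\max_uZ_u\le n^{-2\delta}\sqrt d$ with high probability, for small enough $\delta$.

By Lemmas VII.1(b) and VII.2, all degrees in the pruning of $G_0$ are $(1+o(1))d$ with high probability. Let $M_0$ be the analogue of $M$ for that graph. The norm of a symmetric matrix is at most its largest absolute row sum. For each of the three choices of $M$, this gives
$$\|M-M_0\|=O(n^{-2\delta}\sqrt d).$$

Let $\Pi_0$ project onto the top $m$ eigenvectors of $M_0$. By Weyl's inequality, its remaining eigenvalues lie below those selected by $\Pi$, with a gap of at least $\frac12n^{-\delta}\sqrt d$. The Davis–Kahan theorem [14] bounds $\|\Pi(I-\Pi_0)\|$ by $\|M-M_0\|$ divided by this gap, so it tends to zero.

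Finally, average over $S$, which is independent of $\Pi_0$. Since $\mathbb E[\mathbf 1_S\mathbf 1_S^\top]/k\preceq I/n+k\mathbf 1\mathbf 1^\top/n^2$, we get $\mathbb E\|\Pi_0\mathbf 1_S\|^2/k\le(m+k)/n\to0$. The triangle inequality completes the proof. ∎

**Proof of Theorem IV.4:**

The maximum of $(\log y)/y^2$ is $1/(2e)$, attained at $y=\sqrt e$. Hence a sequence with $y_0=1$ and $0\le y_{t+1}\le\exp(\kappa y_t^2)$ stays at most $\sqrt e$ when $\kappa\le1/(2e)$. A positive sequence with $y_{t+1}\ge\exp(\kappa y_t^2)$ diverges when $\kappa>1/(2e)$.

Write $m_t=\mathbb E_0L_t^\theta$. For $x\ge0$ we have $(1+x)^\theta\ge1+x^\theta$ when $\theta\ge1$, and $(1+x)^\theta\le1+\theta x+x^\theta$ when $1\le\theta\le2$. In these respective ranges, (6) gives
$$m_{t+1}\ge\exp\big(a^\theta c^{1-\theta}m_t^2-\theta a\big),\qquad m_{t+1}\le\exp\big(a^\theta c^{1-\theta}m_t^2\big). \tag{10}$$

(a) If $\nu\le1/(2e)$, then $\chi_t$ is bounded by (7), so $\theta^*\ge2$. Otherwise $\chi_t\to\infty$. By (10), there is a constant $m_*$ such that $m_t\ge m_*$ implies $m_{t+1}\ge2m_t$, uniformly for $\theta\in[1,2]$. Choose $t$ with $\chi_t>m_*$. By continuity, $m_t>m_*$ for some $\theta<2$. That moment diverges, so $\theta^*<2$.

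(b) Put $g=1-1/\theta$. The second inequality in (10) shows that $m_t$ is bounded if $g\le1/2$ and $2ea\le(2ec)^g$. The first, applied to $y_t=e^{\theta a}m_t$, shows divergence if $2ea\,e^{-2a}>(2ec)^g$. Take logarithms and use $\log(2ec)<0$.

(c) By (4), it suffices to find events of finite depth whose $\mathbb P_0$-probability tends to zero while their $\mathbb P_1$-probability stays bounded below.

Suppose $a>\max\{c,1/2\}$, and consider the event that there are at least $(2a)^t/2$ edges at depth $t$. Its $\mathbb P_0$-probability is at most $2(c/a)^t$. Under $\mathbb P_1$, the count dominates a branching process with offspring mean $2a>1$ and finite variance. The Paley–Zygmund inequality bounds its probability below.

Next fix $\nu>1/(2e)$ and let $a\to\infty$, so $z=\nu/a\to0$. By (6),
$$\log\mathbb E_0L_{t+1}^3=3\nu\chi_t^2+\nu z(\mathbb E_0L_t^3)^2,$$
so third moments stay bounded for each fixed $t$. The inequality $\sqrt{1+x}\le1+x/2-x^2/8+x^3/16$ gives
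$$\log\mathbb E_0L_{t+1}^{1/2}\le-\frac{\nu\chi_t^2}8+\frac{\nu z}{16}(\mathbb E_0L_t^3)^2.$$
Choose $t$ large and then $a\ge64$ large, so that $\mathbb E_0L_{t+1}^{1/2}\le\epsilon_*:=\min\{1/4,\nu/128\}$. The event $\mathcal B=\{L_{t+1}\ge1\}$ then has $\epsilon:=\mathbb P_0(\mathcal B)\le\epsilon_*$ and $\mathbb P_1(\mathcal B)\ge1/2$.

Given any event with these two properties, count the triangles on the root with both children in it. The count is $\mathrm{Poi}(c\epsilon^2)$ under $\mathbb P_0$ and dominates $\mathrm{Poi}(c\epsilon^2+a/4)$ under $\mathbb P_1$. Let $\mathcal B'$ be the event that it is at least $c\epsilon^2+a/8$. Chebyshev's inequality gives
$$\mathbb P_0(\mathcal B')\le64\epsilon^2/\nu\le\epsilon/2,\qquad1-\mathbb P_1(\mathcal B')\le\epsilon/2+16/a\le1/2.$$
Iterating produces the required events. ∎

**Lemma VII.1.** *Let $\mathcal B$ be a set of depth-$T$ views. Condition on $uv$ being an edge of $G$, and let $H$ be its view.*

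*(a) For an internal edge, $|\Pr(H\in\mathcal B)-\mathbb P_1(\mathcal B)|\le K/\sqrt k$.*

*(b) For a background edge, $|\Pr(H\in\mathcal B)-\mathbb P_0(\mathcal B)|\le K/\sqrt n$, and $H$ meets $S$ with probability at most $K/\sqrt n$. The first bound also holds for the view in $G_0$ of any edge of $G_0$.*

*(c) Let $\mathcal B^-$ contain every tree obtained from a tree in $\mathcal B$ by deleting at most one triangle and its descendants. For a cut edge,*
$$\tfrac12\mathbb P_0(\mathcal B)-K/\sqrt n\le\Pr(H\in\mathcal B)\le\mathbb P_0(\mathcal B^-)+K/\sqrt n.$$

*(d) Assume (8). For a cut edge, let $H_0$ be its view in $G_0$. The probability that exactly one of $H,H_0$ lies in $\mathcal B$ is at most $K\zeta\,\mathbb P_0(\mathcal B)^{\gamma'}+K/\sqrt n$.*

*Proof.* Grow a random triangle tree $\mathcal T$ to depth $T$, with each node labeled as inside or outside $S$. The root has the labels of $u$ and $v$. Every edge receives $\mathrm{Poi}(c)$ outside apexes. In addition, an internal edge receives $\mathrm{Poi}(a)$ inside apexes, and a cut edge receives $\mathrm{Poi}(kpq)$ inside apexes. Call triangles of this last kind *defects*. Their rate is $kpq=\sqrt{ac}\,\zeta$.

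Let $\mathcal T^-$ be the tree with all defects and their descendants deleted. It has law $\mathbb P_1$ for an internal root and $\mathbb P_0$ otherwise.

Generate $\mathcal T$ in breadth-first order. Except with probability $n^{-\omega(1)}$, every edge receives at most $\log n$ apexes, so the tree has at most $K$ edges. The number of defects on the first $K$ edges is dominated by $\mathrm{Poi}(K\zeta)$. Hence
$$\Pr(\text{at least one defect})\le K\zeta,\qquad\Pr(\text{at least two defects})\le K\zeta^2. \tag{11}$$

We next compare $H$ with $\mathcal T$. Marks can be added afterwards. Fix a possible labeled tree $J$ with $\ell\le K$ nodes. Its probability under $\mathcal T$ is the product of the rates of its triangles, times $e^{-\Lambda}/|\mathrm{Aut}\,J|$. Here $\Lambda=O(\ell)$ is the total rate on its edges of depth below $T$, and automorphisms fix the root nodes and preserve labels. Put $\pi=k^{-1/2}$ if $J$ has at least two inside nodes, and $\pi=n^{-1/2}$ otherwise.

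A given embedded copy of $J$ is the view whenever the following three independent events occur.

1. All its edges are present. Summed over copies, the probability is at least $1-O(\ell^2\pi)$ times the product of the rates, divided by $|\mathrm{Aut}\,J|$. This is because an inside apex has at least $k-\ell$ choices and an outside apex at least $n-k-\ell$.
2. There is no other edge among its nodes. This has probability $1-O(\ell^2\pi)$.
3. No other node $w$ is adjacent to both ends of an edge of depth below $T$. Let $\sigma_w$ be the union bound on the probability that $w$ violates this. Then $\sum_w\sigma_w\le\Lambda$ and $\max_w\sigma_w=O(\ell\pi)$. Since $1-\sigma\ge e^{-\sigma}(1-\sigma^2)$ on $[0,1]$, the event has probability at least $e^{-\Lambda}(1-O(\ell^2\pi))$.

The intersections of these events are disjoint for distinct copies. Thus
$$\Pr(H=J)\ge(1-O(\ell^2\pi))\Pr(\mathcal T=J).$$
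Summing over $J$ bounds the total variation distance by $K/\sqrt k$ for an internal root and by $K/\sqrt n$ for a background root. The latter calculation applies to $G_0$ as well. For a cut root, a second inside node requires a defect. By (11), the distance is then at most $K/\sqrt n+K\zeta/\sqrt k$, which is again of the form $K/\sqrt n$.

Parts (a) and (b) now follow from (11), since a tree with a background root has no inside nodes. For the lower bound in (c), given a tree $\mathcal T^-$ with at most $K$ edges, there is no defect with probability $1-o(1)$. For the upper bound, there is at most one defect except with probability $K/\sqrt n$. In that case $\mathcal T\in\mathcal B$ implies $\mathcal T^-\in\mathcal B^-$.

For (d), the two views agree when there is no defect, so it suffices to consider exactly one. Its internal side belongs to $G_0$ with probability $q/p=O(\zeta)$, and this case contributes at most $K\zeta^2$. Otherwise $H_0=\mathcal T^-$. Conditioning on $\mathcal T^-$ gives
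$$\Pr(\mathcal T^-\in\mathcal B,\ \text{one defect})\le K\zeta\,\mathbb P_0(\mathcal B)+n^{-\omega(1)}.$$

It remains to bound the same probability for $\mathcal T$. For an edge $f$ at depth $t$, let $L(f)$ be $L_{T-t}$ evaluated on its subtree. A single defect is an extra triangle with one $\mathbb P_1$-child $f$ and one $\mathbb P_0$-child. Its law is that of an ordinary triangle weighted by $L(f)$. The Mecke formula [15] states that
$$\mathbb E\sum_{y\in\Xi}\phi(\Xi,y)=\int\mathbb E\,\phi(\Xi+\delta_y,y)\,\mu(dy)$$
for a Poisson process $\Xi$ of intensity $\mu$ and $\phi\ge0$. Applying it at each depth to the triangles together with their subtrees gives
$$\Pr(\mathcal T\in\mathcal B,\ \text{one defect},\ \text{at most }K\text{ edges})\le\frac{kpq}c\,\mathbb E_0[\mathbf 1_{\mathcal B}W].$$
Here $W=\sum_fL(f)$ on trees with at most $K$ edges, and $W=0$ otherwise. By convexity and (8),
$$\mathbb E_0W^\theta\le K^{\theta-1}\sum_{t\le T}(2c)^t\,\mathbb E_0L_{T-t}^\theta\le n^{o(1)}.$$
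Hölder's inequality gives $\mathbb E_0[\mathbf 1_{\mathcal B}W]\le K\,\mathbb P_0(\mathcal B)^{\gamma'}$, which proves (d). ∎

**Lemma VII.2.** *Let $Z$ count the edges at a fixed node whose depth-$T$ views have a prescribed property. The property may also use node names and membership of edges in $G_0$. For every $\delta>0$, uniformly over properties,*
$$\Pr\Big(|Z-\mathbb EZ|>n^\delta\big(1+\sqrt{\mathbb EZ}\big)\Big)=n^{-\omega(1)}.$$

*Proof.* Regard $Z$ as a function of independent variables $X_f$, one for each pair $f$, recording its mark and its membership in $G$ and $G_0$. Let $Z_f'$ be the value after resampling $X_f$, and put
$$V^+=\mathbb E\Big[\sum_f(Z-Z_f')_+^2\,\Big|\,X\Big].$$
We use [16, Theorems 2 and 4]: if $(Z-Z'_f)_+\le Y(X)$ for all $f$, then for every $j\ge2$,
$$\|Z-\mathbb EZ\|_j\le C_j\Big(\|V^+\|_{j/2}^{1/2}+\|Y\|_j\Big), \tag{12}$$
where $C_j$ depends only on $j$.

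By Chernoff bounds, the following holds except with probability $n^{-\omega(1)}$. Every pair has at most $\log n$ common neighbors, and every node has $O(\sqrt k)$ neighbors in $S$ and $O(\sqrt n)$ neighbors in total. Assume this event.

Resampling $f$ can change the view of an edge $e$ only if they are within distance $T$ in $G\cup\{f\}$. For each $f$ there are at most $K$ such edges, so $(Z-Z_f')_+\le K$.

Now fix an edge $e$ counted by $Z$. At most $K$ present pairs can affect its view. An absent pair can do so only if it becomes present and closes a triangle on some edge $xy$ of that view. It then has the form $xw$ with $w$ adjacent to $y$, or the symmetric form. For each $xy$, the edge probabilities of these pairs sum to $O(p\sqrt k+q\sqrt n)=O(1)$. Summing over the counted edges gives $V^+\le KZ$.

On the exceptional event, use $Y=n$ and $V^+\le n^4$. For fixed $j$ and $\xi=\|Z-\mathbb EZ\|_j$, inequality (12) yields
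$$\xi\le C_j\Big(\sqrt{K(\mathbb EZ+\xi)+1}+K\Big).$$
Hence $\xi\le C_j'K(1+\sqrt{\mathbb EZ})$. Markov's inequality with arbitrarily large fixed $j$ proves the lemma. ∎
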